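\documentclass[12pt, parskip=full]{scrartcl}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\setkomafont{sectioning}{\normalfont\normalcolor\bfseries}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\dist}{dist}

\title{Essentiality of Stationary Mean Field Equilibria in the Lipschitz Norm is Undecidable with Four States}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\citet{Nb} gave sufficient conditions for a stationary equilibrium of a finite mean field game to be essential, that is, to survive small perturbations of the model. We show that they cannot be completed to an effective characterization if perturbations of the transition rates are measured in the Lipschitz norm. This norm, unlike the supremum norm used there, makes the space of games complete. Essentiality of an isolated strict equilibrium is then undecidable for four states and piecewise quadratic rates, and for six states and piecewise affine rates. The obstruction lies in the fundamental groups of knot complements.
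\end{abstract}

\textbf{Keywords:} mean field game, essential equilibrium, Lipschitz perturbation, knot group, undecidability

\textbf{JEL Classifications:} C62, C63, C73

\section{Introduction}

In a mean field game \citep{LL,HMC} each of a continuum of agents controls a Markov process whose dynamics and rewards depend on the distribution of the population. Versions with a few states and actions serve as models of botnet defence and corruption \citep{KB,KM}, and their predictions are usually stationary equilibria. These exist whenever the transition rates are Lipschitz continuous and the rewards are continuous \citep{Na}.

Since rates and rewards are never known exactly, \citet{Nb} carried the essential equilibria of \citet{WJ} over to this setting. She obtained a genericity theorem and two sufficient criteria. A unique equilibrium is essential, and so is a strict equilibrium whose distribution is an essential stationary point of the population dynamics. She notes that her analysis neither characterizes essential stationary points completely nor extends the second criterion to mixed equilibria. We ask how far such criteria can be pushed.

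The answer depends on how perturbations are measured. The rates in \citet{Nb} are Lipschitz continuous but are compared in the supremum norm. The resulting space is not complete, although the genericity argument relies on Baire's theorem (see Remark~\ref{complete}). Adding the Lipschitz constant of the rates to the norm repairs this, and up to equivalence no other stronger norm does. We call equilibria that are essential in this norm \emph{L-essential}. The genericity theorem and both sufficient criteria hold for them.

We first construct from any knot a four-state game with an isolated strict equilibrium of degree zero that is L-essential exactly when the knot is nontrivial. We then show that no algorithm decides L-essentiality of isolated strict equilibria in games with four states and positive, piecewise quadratic rates. In fact, every effectively enumerable list of checkable sufficient conditions misses some L-essential equilibrium. The same holds for mixed equilibria of games with constant rates and piecewise quadratic rewards, if reward perturbations are also measured in the Lipschitz norm. With six states piecewise affine rates suffice, and the polynomial perturbations that destroy an equilibrium admit no computable degree bound. These results do not apply to the supremum norm, for which essentiality in our examples is decided by the Brouwer degree.

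The closest earlier undecidability result we know is that of \citet{FK}, which builds on \citet{CK}. It concerns robust solvability in the supremum norm and needs more unknowns than equations. Our systems have three equations in three unknowns and an isolated solution. The removal of zeros of degree zero with control of derivatives was studied by \citet{ST} and \citet{An}; see \citet{CL} for a recent account. In finite games, components of index zero can be robust \citep{HH}, and \citet{Pa} studies index and robustness algebraically, but there essentiality is decidable by the theorem of \citet{Ta}. \citet{Ko} proves undecidability of a different property, Lyapunov stability. Knots also appear in the Lipschitz classification of surface singularities \citep{BG}. Our encoding of the word problem is the fibre product of \citet{Mi}.

Section~\ref{model} describes the model and reduces L-essentiality to a property of zeros of maps. Section~\ref{knots} contains the knot construction, and Section~\ref{undec} the undecidability results.

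\section{Stationary Equilibria and Their Perturbations}\label{model}

Throughout, $|\cdot|$ is the maximum norm and $\|h\|_L=\|h\|_\infty+\Lip(h)$.

There are states $\mathcal S=\{1,\dots,S\}$ with $S\ge2$, actions $\{1,\dots,A\}$ and a fixed rational discount rate $\beta\in(0,1)$. A game $(Q,r)$ assigns to each distribution $m\in\mathcal P(\mathcal S)$ conservative generators $(Q_{ija}(m))_{i,j}$ and rewards $r_{ia}(m)$. The set $\mathcal G$ consists of all games with Lipschitz continuous $Q$ and continuous $r$. The rates are \emph{positive} if $Q_{ija}>0$ for all $i\neq j$.

A stationary strategy $\pi=(\pi_{ia})$ is optimal at $m$ exactly when it uses only maximizing actions in the equation
\begin{equation}\label{bellman}
\beta V_i=\max_a\Big(r_{ia}(m)+\sum_jQ_{ija}(m)V_j\Big),\qquad i\in\mathcal S,
\end{equation}
which has a unique solution $V$ \citep[Section 3]{Na}. A \emph{stationary equilibrium} is a pair $(m,\pi)$ such that $\pi$ is optimal at $m$ and $\sum_{i,a}m_i\pi_{ia}Q_{ija}(m)=0$ for all $j$. It is \emph{strict} if no other stationary strategy is optimal at $m$. Put
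\[
d((Q,r),(Q',r'))=\|Q-Q'\|_\infty+\|r-r'\|_\infty,\qquad d_L=d+\Lip(Q-Q').
\]

\begin{definition}
An equilibrium is \emph{L-essential} if for each $\epsilon>0$ all games sufficiently close in $d_L$ have an equilibrium within distance $\epsilon$ of it.
\end{definition}

With $d$ in place of $d_L$ this is the definition of \citet{Nb}. Hence every essential equilibrium is L-essential.

\begin{remark}\label{complete}
Contrary to Remark 2.1 of \citet{Nb}, the space $(\mathcal G,d)$ is not complete. It is the union of the closed sets $\{\Lip(Q)\le k\}$, $k\in\mathbb N$, and these have empty interior because a low, steep bump can be added to any off-diagonal rate. On the other hand, $(\mathcal G,d_L)$ is a closed subset of a Banach space. By the closed graph theorem, any complete norm on the linear span of $\mathcal G$ in which convergence implies uniform convergence is equivalent to this one. The equilibrium correspondence stays upper semicontinuous in the finer topology. So the proof of Theorem 3.1 of \citet{Nb} shows that the games with only L-essential equilibria are residual and dense in $(\mathcal G,d_L)$.
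\end{remark}

A function is \emph{piecewise quadratic} if it is continuous and given by finitely many rational polynomials of degree at most two, on pieces defined by inequalities between such polynomials. \emph{Piecewise affine} means the same with degree one. These finite descriptions are the inputs of our decision problems. We write PL for continuous maps with finitely many polyhedral affine pieces and arbitrary real coefficients.

\begin{definition}
A locally Lipschitz map $f:\R^n\to\R^n$ with an isolated zero at the origin is \emph{stable} if for each $\epsilon>0$ there is $\delta>0$ such that $f(x)=h(x)$ has a solution with $|x|\le\epsilon$ for all $h:[-1,1]^n\to\R^n$ with $\|h\|_L<\delta$.
\end{definition}

The map $(x,x')\mapsto(f(x),x')$ is stable exactly when $f$ is, since the contraction principle solves the additional equations for $x'$ as a small $1$-Lipschitz function of $x$. So we can always raise the dimension.

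Given $f$, let $S=n+1$, let $m^*$ be the uniform distribution and write $x=(m_i-1/S)_{i\le n}$. We define two games by their off-diagonal rates and their rewards.
\begin{itemize}
\item The game $\mathsf D(f)$ has any number of actions and the rates
\[
Q_{ija}(m)=\max\Big\{m_j+1_{\{i=S\}}f_j(x),\ \frac1{2S}\Big\}.
\]
The reward is $0$ for action $1$ and $-1$ otherwise. The strategy $\pi^*$ always plays action $1$.
\item The game $\mathsf M(f)$ has two actions. All rates are $1$, except that $Q_{iS1}=\frac12$ and $Q_{iS2}=\frac32$ for $i\le n$. Action $1$ has reward $0$, while $r_{i2}(m)=f_i(x)$ for $i\le n$ and $r_{S2}=-1$. The strategy $\pi^*$ mixes equally in the states $i\le n$ and plays action $1$ in state $S$.
\end{itemize}

\begin{lemma}\label{games}
In both games $(m^*,\pi^*)$ is an isolated equilibrium. In $\mathsf D(f)$ it is strict, and it is L-essential if and only if $f$ is stable. In $\mathsf M(f)$ it is essential for perturbations with small $\|Q'-Q\|_L+\|r'-r\|_L$ if and only if $f$ is stable.
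\end{lemma}

\begin{proof}
In a nearby game $(Q',r')$ the value of always playing action $1$ is $V'=(\beta I-Q'_{\cdot\cdot1})^{-1}r'_{\cdot1}$, which is uniformly small.

Near $\mathsf D(f)$ the vector $V'$ therefore solves \eqref{bellman}, with action $1$ as the only maximizer. For $m$ near $m^*$ the stationarity equations with $j\le n$, which imply the last one, read $m_S(f_j(x)-h_j(x))=0$, where
\[
h_j(x)=-\frac1{m_S}\sum_im_i(Q'-Q)_{ij1}(m).
\]
On a small fixed cube $\|h\|_L=O(\|Q'-Q\|_L)$, and projection onto this cube extends $h$ without increasing the norm. Conversely, any small $h$ is obtained by subtracting $h_j(x)$ from $Q_{Sja}$ for $j\le n$ and adjusting the diagonal.

Near $\mathsf M(f)$ even $\|V'\|_L$ is small. Every strategy near $\pi^*$ uses action $1$ in all states, so it can be optimal only if $V'$ solves \eqref{bellman}. It is thus optimal exactly when it plays only action $1$ in state $S$ and $f(x)=h(x)$, where now
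\[
h_i=r'_{i1}-(r'_{i2}-r_{i2})+\sum_j(Q'_{ij1}-Q'_{ij2})V'_j .
\]
Again $\|h\|_L$ is small, and any small $h$ arises from $r'_{i2}=f_i-h_i$. For $m$ near $m^*$ the stationarity equations are affine in $(\pi_{i2})_{i\le n}$ with matrix close to $-I/S$. They have exactly one solution, which tends to $\pi^*$ as $(m,Q')\to(m^*,Q)$.

In both cases the equilibria near $(m^*,\pi^*)$ correspond to the solutions of $f=h$ near the origin. This gives the equivalences, and $h=0$ gives isolatedness.
\end{proof}

\section{Knots can Make an Equilibrium Essential}\label{knots}

We construct maps of three variables $(u,y)\in\R^2\times\R$. For fixed $u$ the variable $y$ runs through a knot of size $|u|^2$ at a speed bounded below, so a perturbation with small Lipschitz constant cannot untie it. As $u$ varies, however, the perturbation can move freely around this small knot. We allow different knots for positive and negative $u_1$, as this is needed in Section~\ref{undec}.

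Let $e_1,e_2,e_3$ be the unit vectors of $\R^3$. Put $\ell=\R e_3$, $p=3e_1$ and $\varrho=\{tp:t\ge1\}$.

\begin{definition}
A \emph{barrier} is a piecewise affine map $\Phi:\R^2\to\R^3\setminus\varrho$ such that
\begin{itemize}
\item $\Phi(s,y)=ye_3$ for $|y|\ge1$;
\item $\Phi(s,y)=\phi_\pm(y)$ for $\pm s\ge1$, for two maps $\phi_\pm$ with $|\phi_\pm|\le2$ on $[-1,1]$;
\item some PL function $\psi:\R^3\to\R$ satisfies $\psi(\phi_\pm(y))=y$ for all $y$.
\end{itemize}
We write $K_\pm=\phi_\pm(\R)$, and $\Omega$ for the open set $\R^3\setminus\Phi(\R^2)$.
\end{definition}

For a PL map $\Theta$ on a Euclidean space put $\hat\Theta(\sigma,z)=\sigma\Theta(z/\sigma)$ for $\sigma>0$. This map is linear on the cones over the pieces of $\Theta$. It therefore extends to a positively homogeneous, Lipschitz continuous PL map on $\sigma\ge0$. For a barrier we have $\hat\Phi(0,s,y)=ye_3$ and $\hat\psi(0,ye_3)=y$.

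Let $D=[-1,1]^2$, $D_\pm=\{u\in D:\pm u_1\ge0\}$ and $J=D_+\cap D_-$. Let $\gamma:\partial D\to\R^3\setminus K_+$ be a piecewise affine loop that equals $p$ outside the right side $\{u_1=1\}$. Define
\begin{equation}\label{f}
f(u,y)=\hat\Phi(|u|^2,u_1,y)-|u|^2\gamma(u/|u|),\qquad f(0,y)=ye_3 .
\end{equation}
This map is piecewise quadratic, and the origin is its only zero in $D\times\R$. Indeed, a zero with $u\ne0$ satisfies $\Phi(u_1/|u|^2,y/|u|^2)=\gamma(u/|u|)$. If $u_1=|u|$, the left side lies in $K_+$, and otherwise the right side is $p\in\Omega$.

For $U\subseteq\R^3$, a \emph{$U$-filling} of $\gamma$ is a continuous extension $H:D\to\R^3$ with $H(D_\pm)\cap K_\pm=\emptyset$ and $H(J)\subseteq U$.

\begin{lemma}\label{remove}
If $\gamma$ has an $\Omega$-filling, then $f$ is not stable.
\end{lemma}

\begin{proof}
The conditions on the filling $H$ are open, so we may take it to be PL. Following $\varrho$ and $H(J)$ gives a PL path $c:[\frac14,\frac12]\to\Omega$ from $16p$ to $H(0)$. Set
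\[
Z(u)=\begin{cases}
p/|u|^2,&0<|u|\le\frac14,\\
c(|u|),&\frac14\le|u|\le\frac12,\\
H\big((2-1/|u|)u\big),&\frac12\le|u|\le1,\\
\gamma(u/|u|),&|u|\ge1.
\end{cases}
\]
Then $Z(u)\notin K_\pm$ for $\pm u_1\ge0$. There is also $\eta\in(0,1)$ with $Z(u)\in\Omega$ whenever $|u_1|\le\eta|u|$.

The map $h_1(u)=|u|^2(Z(u)-\gamma(u/|u|))$, with $h_1(0)=p$, is Lipschitz and vanishes outside $D$. So $h_\tau(u,y)=\tau^2h_1(u/\tau)$ satisfies $\|h_\tau\|_L=O(\tau)$ as $\tau\to0$.

For $u=0$ we have $f-h_\tau=ye_3-\tau^2p\neq0$. For $0<|u|\le\eta$ the equation $f=h_\tau$ reads
\[
\Phi(u_1/|u|^2,y/|u|^2)=Z(u/\tau).
\]
If $\pm u_1\ge|u|^2$, the left side lies in $K_\pm$ and the right side does not. Otherwise $|u_1|\le\eta|u|$, and the right side lies in $\Omega$. Hence there is no solution with $|u|\le\eta$.
\end{proof}

For the converse we use a formulation that will also cover piecewise affine games. Let $C=D\times[-1,1]$.

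\begin{definition}
A \emph{$(\kappa,\eta)$-bypass} of $\gamma$ is a map $P=(\sigma,G):C\to[0,\infty)\times\R^3$ such that
\begin{itemize}
\item $\|P\|_L\le\kappa$;
\item $\sigma>0$ and $|G/\sigma-\gamma(u)|\le\eta$ on $\partial D\times[-1,1]$;
\item $\hat\Phi(\sigma(u,y),u_1,y)\ne G(u,y)$ on $C$.
\end{itemize}
\end{definition}

\begin{lemma}\label{bypass}
If $f$ is not stable, then $\gamma$ has a $(\kappa,\eta)$-bypass for all $\kappa,\eta>0$.
\end{lemma}

\begin{proof}
For every small $\epsilon>0$ there are maps $h$ of arbitrarily small norm with $f\neq h$ everywhere on $\epsilon C$. Put
\[
\sigma=\epsilon|u|^2,\qquad G=\epsilon|u|^2\gamma(u/|u|)+h(\epsilon u,\epsilon y)/\epsilon .
\]
By homogeneity, $\hat\Phi(\sigma,u_1,y)-G=(f-h)(\epsilon u,\epsilon y)/\epsilon\ne0$. The other two conditions hold if first $\epsilon$ and then $\|h\|_L$ are chosen small enough.
\end{proof}

The next lemma eliminates the variable $y$ and turns a bypass into a map on $D$.

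\begin{lemma}\label{shadow}
Let $L\ge1$ be a Lipschitz constant of $\hat\psi$ and let $P$ be a $(\kappa,\eta)$-bypass with $\kappa L\le\frac12$. For each $u\in D$ there is a unique $y(u)\in[-1,1]$ with $y(u)=\hat\psi(P(u,y(u)))$. The map $P_*=(\sigma_*,G_*)$ given by $P_*(u)=P(u,y(u))$ is $\kappa$-Lipschitz. For small $\sigma_0>0$, the continuous map $H=G_*/\max\{\sigma_*,\sigma_0\}$ satisfies:
\begin{enumerate}
\item[(i)] $|H-\gamma|\le\eta$ on $\partial D$;
\item[(ii)] if $\sigma_*(u)\le\sigma_0$, then $\dist(H(u),\ell)>3$;
\item[(iii)] if $\sigma_*(u)>\sigma_0$, then $H(u)\ne\Phi\big(u_1/\sigma_*(u),\psi(H(u))\big)$.
\end{enumerate}
\end{lemma}

\begin{proof}
The map $\hat\psi\circ P$ is $\frac12$-Lipschitz with values in $[-\frac12,\frac12]$. So $y(u)$ exists, is unique and is $\frac12$-Lipschitz in $u$. Hence $P_*$ is $\kappa$-Lipschitz.

Suppose that $\sigma_*(u)=0$ and $G_*(u)=y'e_3$. Then $y(u)=y'$ and $\hat\Phi(0,u_1,y(u))=G_*(u)$, which a bypass excludes. Thus $\max\{\sigma_*,\dist(G_*,\ell)\}$ has a positive minimum on $D$. Take $\sigma_0$ smaller than a third of this minimum and smaller than $\min_{\partial D}\sigma_*$. This gives (i) and (ii). In case (iii) we have $y(u)=\sigma_*(u)\psi(H(u))$, and the claim is the last bypass condition divided by $\sigma_*(u)$.
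\end{proof}

We can now prove the first main result. By a \emph{long knot} we mean the image $K$ of an injective piecewise affine map $\phi:\R\to\R^3$ with $\phi(y)=ye_3$ for $|y|\ge1$ and $|\phi|\le2$ on $[-1,1]$. Every tame knot type in $\mathbb S^3=\R^3\cup\{\infty\}$ is represented by some $K\cup\{\infty\}$.

\begin{theorem}\label{first}
Let $K$ be a long knot and define $f$ by \eqref{f} with $\Phi(s,y)=\phi(y)$. The equilibrium $(m^*,\pi^*)$ of the four-state game $\mathsf D(f)$ is L-essential if and only if $\gamma$ is not contractible in $\R^3\setminus K$. If $\gamma$ represents the preferred longitude of $K$, then $f$ has local degree zero, and the equilibrium is L-essential if and only if $K$ is knotted.
\end{theorem}

\begin{proof}
The function $\phi^{-1}(z)-z_3$ on $K$ is PL with compact support, so it has a PL extension to $\R^3$. Adding $z_3$ gives $\psi$, and $\Phi$ is a barrier.

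A contraction of $\gamma$ in $\R^3\setminus K$ is an $\Omega$-filling, so in this case $f$ is not stable by Lemma~\ref{remove}. Conversely, if $f$ is not stable, apply Lemmas~\ref{bypass} and~\ref{shadow} with $\eta<\dist(\gamma(\partial D),K)$. By (ii) and (iii) the map $H$ avoids $K$. By (i) its boundary values are homotopic to $\gamma$ outside $K$, so $\gamma$ is contractible. Lemma~\ref{games} gives the first claim.

For the degree, let $H$ be any continuous extension of $\gamma$ to $D$. The maps $f$ and $\phi(y)-H(u)$ agree on $\partial D\times\R$, and for large $|y|$ their third components have the same sign. They therefore have the same degree on a long box. Up to sign this is the linking number of $\gamma$ and $K$, which is zero for the longitude. By Dehn's lemma the longitude is contractible in the complement exactly for the trivial knot \citep[Chapter 4]{Ro}.
\end{proof}

\section{L-Essentiality is Undecidable}\label{undec}

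The word problem of a classical knot group is solvable, so one knot is not enough. We use two knots and design the barrier between them so that it confines $H(J)$ to a prescribed set. The existence of a filling then becomes a membership problem in a product of two groups.

We begin with the knots. Let $\mu$ be a loop at $p$ that otherwise lies in $\{|z|>3\}\setminus\ell$ and winds once around $\ell$. Write $\Lambda_\pm=\pi_1(\R^3\setminus K_\pm,p)$.

\begin{lemma}\label{double}
There are a barrier $\Phi^0$ and piecewise affine loops $a_\pm,b_\pm$ at $p$ with the following properties. The loops avoid $\Phi^0(\R^2)\cup\ell$ and, apart from $p$, lie in $\{|z|<3\}$. In $\Lambda_\pm$ the elements $a_\pm,b_\pm,\mu$ form a basis of a free subgroup, while $a_\mp$ and $b_\mp$ are trivial.
\end{lemma}

\begin{proof}
Let $M\subset\mathbb S^3$ be a solid torus around a trefoil, let $E$ be the closure of its complement, and let $K$ be a Whitehead double in the interior of $M$. Take a base point $o\in\partial M$ and put $T=\pi_1(\partial M)$. We use the following standard facts \citep{Ro,BZ}.
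\begin{itemize}
\item The knot $K$ is null-homotopic in $M$. In particular, elements of $T$ have linking number zero with $K$.
\item The group $T$ injects into $\pi_1(E)$ and $\pi_1(M\setminus K)$, and
\[
\pi_1(\mathbb S^3\setminus K)=\pi_1(E)*_T\pi_1(M\setminus K).
\]
\item The trefoil is fibred of genus one. So the commutator subgroup of $\pi_1(E)$ is free on two elements $x_1,x_2$ and meets $T$ in the powers of $[x_1,x_2]$.
\end{itemize}
Comparing reduced words shows that $\langle x_1^2,x_2^2\rangle$ meets $T$ trivially. So does $\langle\mu'\rangle$ for any $\mu'\in\pi_1(M\setminus K)$ with linking number $\pm1$. By the normal form theorem for amalgamated products \citep[Chapter IV]{LS}, the elements $x_1^2,x_2^2,\mu'$ are free generators of a subgroup. Let $X\subset E$ be a polygonal bouquet of two loops representing $x_1^2$ and $x_2^2$.

Take a small ball $B$ in the interior of $M$ that meets $K$ in an unknotted arc. Choose PL coordinates in which $B$ is the closure of the complement of $[-1,1]\times[0,2]\times[-1,1]$ and this arc is $\{ye_3:|y|\ge1\}\cup\{\infty\}$. Put $K_+=K\setminus\{\infty\}$, and let $\alpha$ be its part in the box. Both $E$ and the interior of $\alpha$ lie in $\{z_2>0\}$.

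Join $p$ to $o$ by a polygonal arc $\omega$ whose interior lies in $\{z_2>0,\ |z|<3\}\setminus(E\cup K)$. Let $a_+,b_+$ be the loops of $X$, based at $p$ through $\omega$. Since $\omega$ and $\mu$ lie in $M\setminus K$ and $\mu$ links $K$ once, $a_+,b_+,\mu$ are free in $\Lambda_+$.

Reflection in the plane $z_2=0$ defines $K_-,a_-,b_-$ and sends $\mu$ to $\mu^{-1}$. The loops $a_\mp,b_\mp$ are trivial in $\Lambda_\pm$, because they lie in the convex set $\{\mp z_2>0\}\cup\{p\}$, which misses $K_\pm$.

It remains to construct $\Phi^0$. The closed curve $\alpha\cup[-e_3,e_3]$ differs from $K$ only inside $B$. It is therefore null-homotopic in the interior of $M$, and so in $\mathbb S^3\setminus X$. The union of $X$, $\omega$ and the ball $\{z_2\le0\}\cup\{\infty\}$ collapses onto $X$. The two sets thus have a common regular neighbourhood \citep[Chapter 3]{RS}, and the inclusion
\[
\{z_2>0\}\setminus(X\cup\omega)\longrightarrow\mathbb S^3\setminus X
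\]
is a homotopy equivalence. Pushing the curve slightly into $\{z_2>0\}$, we see that $\alpha$ is homotopic to $[-e_3,e_3]$, with fixed endpoints, within $\ell\cup(\{z_2>0\}\setminus(X\cup\omega))$.

This homotopy and its mirror image together avoid $\varrho$ and all four loops. All properties persist when vertices are moved slightly to rational positions and the homotopy is approximated piecewise affinely. This defines $\Phi^0$ on $[-1,1]^2$, and the barrier conditions prescribe it elsewhere. The knots $K_+$ and $K_-$ meet only in their common rays, so $\psi$ exists as in the proof of Theorem~\ref{first}.
\end{proof}

By the Novikov--Boone theorem and the Higman--Neumann--Neumann embedding theorem \citep[Chapter IV]{LS}, there is a group
\[
\Pi=\langle a,b\mid R_1,\dots,R_k\rangle
\]
for which no algorithm decides whether a given word $w$ equals $1$. Let $\gamma_w$ be the loop that runs through $w(a_+,b_+)$ upwards along the right side of $D$ and equals $p$ elsewhere.

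\begin{lemma}\label{walls}
There are a barrier $\Phi$ with the knots $K_\pm$ and a rational $\kappa\in(0,\frac12]$ such that for every word $w$:
\begin{enumerate}
\item[(a)] if $w=1$ in $\Pi$, then $\gamma_w$ has an $\Omega$-filling;
\item[(b)] if $\gamma_w$ has a $(\kappa,\eta)$-bypass for every $\eta>0$, then $w=1$ in $\Pi$.
\end{enumerate}
\end{lemma}

\begin{proof}
\textit{Step 1: Fillings encode the word problem.}

Move the loops $a_+a_-$, $b_+b_-$ and $R_j(a_+,b_+)$ slightly into general position. They then form an embedded polygonal bouquet $\Gamma$ at $p$ that avoids $\Phi^0(\R^2)\cup\ell$ and, apart from $p$, lies in $\{|z|<3\}$. Their classes in $\Lambda_\pm$ are unchanged. Let $N$ be a thin open regular neighbourhood of $\Gamma$ whose closure misses $K_+\cup K_-\cup\ell$ and whose part in $\{|z|>3\}$ is convex. Put
\[
Y=[-3,3]^3\setminus N,\qquad U=\R^3\setminus(Y\cup\ell)=N\cup(\{|z|>3\}\setminus\ell).
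\]
The open set $U$ misses both knots. By van Kampen's theorem, $\pi_1(U,p)$ is generated by $\mu$ and the loops of $\Gamma$.

A $U$-filling of $\gamma_w$ exists exactly when some loop at $p$ in $U$ has the class $(w(a_+,b_+),1)$ in $\Lambda_+\times\Lambda_-$. The same holds with $\Gamma$ in place of $U$. The loops of $\Gamma$ have the classes
\[
(a_+,a_-),\qquad(b_+,b_-),\qquad(R_j(a_+,b_+),1).
\]
We now argue as \citet{Mi}. If $w=1$ in $\Pi$, then $w$ is a product of words $vR_j^{\pm1}v^{-1}$. Spelling each $v$ with the first two loops and each $R_j$ with its own loop shows that $\gamma_w$ has a $\Gamma$-filling.

Conversely, map the free groups $\langle a_\pm,b_\pm,\mu\rangle$ to $\Pi$ by $a_\pm\mapsto a$, $b_\pm\mapsto b$ and $\mu\mapsto1$. The two components of each generator of $\pi_1(U,p)$ have the same image, and hence so do those of every element. So if $\gamma_w$ has a $U$-filling, then $w=1$ in $\Pi$.

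\textit{Step 2: Construction of the barrier.}

Choose a rational $\nu>0$ with $5\nu<\dist(Y,\Gamma\cup\varrho)$. Cover $Y$ by finitely many cubes $\{|z-c|\le\nu\}$ that meet $Y$ and have rational centres $c$. For each centre and each $e\in\{\pm e_1,\pm e_2,\pm e_3\}$ define the square \emph{wall}
\[
W_{c,e}=\{z:\langle e,z-c\rangle=2\nu,\ |z-c|\le3\nu\}.
\]
Since $\dist(c,\Gamma\cup\varrho)>4\nu$, all walls lie in the connected open set $O=\R^3\setminus(\Gamma\cup\varrho)$.

Reparametrize $\Phi^0$ inside $(-1,1)^2$ so that it is constant on a small square. In this square choose disjoint rational subsquares, one for each wall $W$, and divide each into an inner square and two concentric rings. Map the inner square onto $W$ by an affine bijection. On the first ring contract the boundary of $W$ to its centre. On the second follow a path in $O$ back to the constant value.

The resulting map has values in $O$. Approximate it piecewise affinely on $[-1,1]^2$, without changing it on the boundary or on the inner squares. We obtain a barrier $\Phi$ with $\Gamma\subset\Omega$, and Step 1 gives (a).

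For each wall let $\psi_W:\R^3\to\R^2$ be the Euclidean projection onto $W$ followed by the inverse of its affine parametrization. This map is PL, and $\Phi(\psi_W(z))=z$ for $z\in W$. Let $L\ge1$ be a common Lipschitz constant of $\hat\psi$ and all $\hat\psi_W$. We take $\kappa\le1/(2L)$ and decrease it twice below, in both cases independently of $w$.

\textit{Step 3: The walls keep $H(J)$ out of $Y$.}

Let $P$ be a $(\kappa,\eta)$-bypass of $\gamma_w$ with $\eta\le\nu$, and take $P_*$ and $H$ from Lemma~\ref{shadow}. For $t\in[-1,1]$ the map $(s,y)\mapsto\hat\psi_W(P(s,t,y))$ is a contraction of $[-1,1]^2$. Let $P_W(t)$ be the value of $P(s,t,y)$ at its fixed point. It depends continuously on $t$, and
\begin{equation}\label{miss}
P_W(t)\notin\{(\sigma,\sigma z):\sigma>0,\ z\in W\}.
\end{equation}
Otherwise the fixed point would be $(s,y)=\sigma\psi_W(z)$, so that $\hat\Phi(\sigma,s,y)=\sigma z$, which a bypass excludes.

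In this step $P_*$ is always evaluated at $(0,t)$. The two fixed point equations give $|P_W-P_*|\le\kappa L(|P_W|+|P_*|)$, and therefore
\begin{equation}\label{close}
|P_W-P_*|\le4\kappa L|P_*|.
\end{equation}

Fix a centre $c$ and pass from $(\sigma,G)$ to the linear coordinates $\zeta=2\nu\sigma$ and $\xi=G-\sigma c$. Write $(\zeta_*,\xi_*)$ for $P_*$ and $(\zeta_e,\xi_e)$ for $P_{W_{c,e}}$. Put $\theta=\max\{\zeta_*,|\xi_*|\}$, which is positive by Lemma~\ref{shadow}(ii). There are only finitely many centres. So by \eqref{close} we can choose $\kappa$ such that $|\zeta_e-\zeta_*|\le\theta/20$ and $|\xi_e-\xi_*|\le\theta/20$ always hold. Then the continuous function
\[
\chi(t)=\max_e\big(\langle e,\xi_e\rangle-\zeta_e\big)
\]
differs from $|\xi_*|-\zeta_*$ by at most $\theta/10$.

At $t=1$ we have $|G_*/\sigma_*-p|\le\nu$, so $|\xi_*|\ge\frac32\zeta_*$ and $\chi(1)>0$. Suppose that $H(0,t)\in Y$ and $|H(0,t)-c|\le\nu$ for some $t$. By Lemma~\ref{shadow}(ii) we have $H=G_*/\sigma_*$ there, so $|\xi_*|\le\frac12\zeta_*$ and $\chi(t)<0$.

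Hence $\chi$ has a zero. At this zero $\zeta_*\ge0.9\,\theta$, and a maximizing $e$ satisfies
\[
\langle e,\xi_e\rangle=\zeta_e\ge0.85\,\theta,\qquad|\xi_e|\le1.05\,\theta\le\tfrac32\zeta_e .
\]
This contradicts \eqref{miss} for $W_{c,e}$. Since the cubes cover $Y$, we conclude that $H(J)\cap Y=\emptyset$.

\textit{Step 4: Conclusion.}

Suppose that $u\in D_\pm$ and $H(u)=\phi_\pm(y')$. By Lemma~\ref{shadow}(ii) we have $\sigma_*(u)>\sigma_0$. Since $\psi(H(u))=y'$, part (iii) forces $|u_1|<\sigma_*(u)$ and $|y'|<1$. So between $u$ and $(0,u_2)$ both $G_*$ and $\max\{\sigma_*,\sigma_0\}$ change by at most $\kappa\sigma_*(u)$. As $|H(u)|\le2$, we get
\[
|H(0,u_2)-H(u)|\le\frac{3\kappa}{1-\kappa}\le6\kappa .
\]
For small $\kappa$ the set $Y$ contains the closed $6\kappa$-neighbourhoods of both arcs $\phi_\pm([-1,1])$. Then $H(0,u_2)\in Y$, contrary to Step 3.

Thus $H(D_\pm)\cap K_\pm=\emptyset$. Since $\ell\subset Y\cup K_+$, it also follows that $H(J)\subset U$. For small $\eta$, attaching the straight-line homotopy from $H|_{\partial D}$ to $\gamma_w$ as a collar yields a $U$-filling of $\gamma_w$. Step 1 now gives (b).
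\end{proof}

The second main result follows.

\begin{theorem}\label{second}
Fix $S\ge4$. Each of the following problems is undecidable, where the input is a game with $S$ states together with an isolated stationary equilibrium with rational coordinates.
\begin{enumerate}
\item[(a)] The number of actions is any fixed $A\ge1$, the rates are positive and piecewise quadratic, the rewards do not depend on $m$, and the equilibrium is strict. Is it L-essential?
\item[(b)] There are two actions, the rates are positive and do not depend on $m$, the rewards are piecewise quadratic, and the equilibrium is mixed. Is it essential for perturbations with small $\|Q'-Q\|_L+\|r'-r\|_L$?
\end{enumerate}
Moreover, for neither problem is there an algorithm that halts exactly on the instances with a positive answer.
\end{theorem}

\begin{proof}
Let $f_w$ be the map \eqref{f} for the barrier $\Phi$ of Lemma~\ref{walls} and the loop $\gamma_w$. Since $\Phi,a_+,b_+$ are fixed rational data, $f_w$ can be computed from $w$. If $w=1$, then $f_w$ is not stable by Lemmas~\ref{walls}(a) and~\ref{remove}. If $f_w$ is not stable, then $w=1$ by Lemmas~\ref{bypass} and~\ref{walls}(b).

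Raise the dimension to $S-1$. By Lemma~\ref{games}, the answer for $\mathsf D(f_w)$ and for $\mathsf M(f_w)$ is positive exactly when $w\ne1$. The set of words equal to $1$ is recursively enumerable but not recursive, so its complement is not recursively enumerable.
\end{proof}

With two more states the quadratic terms can be avoided, and the destroying perturbations become polynomials. Call an equilibrium \emph{$j$-fragile} if it has a neighbourhood from which all equilibria can be removed by adding polynomials of degree at most $j$, with arbitrarily small coefficients, to the rates. Such an equilibrium is not L-essential.

\begin{theorem}\label{third}
Fix $S\ge6$ and $A\ge1$. From a word $w$ one can compute a game with positive piecewise affine rates and rewards independent of $m$, together with an isolated strict equilibrium. The equilibrium is L-essential if $w\ne1$ in $\Pi$, and $j$-fragile for some $j$ if $w=1$. Hence L-essentiality is undecidable for such games. Moreover, the least such $j$ is not bounded by any computable function of the size of the game.
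\end{theorem}

\begin{proof}
\textit{Step 1: The map.}

Write $\gamma=\gamma_w$. Subdivide $\partial D$ at consecutive rational points $v_i$, including the corners and $(0,\pm1)$, such that $\gamma$ is affine between them. For $u=\alpha_1v_i+\alpha_2v_{i+1}$ with $\alpha_1,\alpha_2\ge0$ we have $|u|=\alpha_1+\alpha_2$. Set
\[
g(t,u)=(\alpha_1-|t|)^+\gamma(v_i)+\big((|u|-|t|)^+-(\alpha_1-|t|)^+\big)\gamma(v_{i+1}).
\]
The formulas agree on common rays, so $g$ is piecewise affine and positively homogeneous. It equals $(|u|-|t|)^+$ times a point of $\gamma([v_i,v_{i+1}])$, and $g(0,u)=|u|\gamma(u/|u|)$.

Take $\Phi$ and $\kappa$ from Lemma~\ref{walls}, and compute a rational $\lambda>0$ with $\lambda\max\{2,\Lip(g)\}\le\kappa/4$. Define $F:\R^5\to\R^5$ by
\[
F(t,q,u,y)=\big(t,\ q-\lambda(|u|-|t|)^+,\ \hat\Phi(q^+,u_1,y)-\lambda g(t,u)\big).
\]
A zero has $t=0$ and $q=\lambda|u|$. If $u\ne0$, it satisfies $\Phi(u_1/q,y/q)=\gamma(u/|u|)$, which is impossible by the argument after \eqref{f}. If $u=0$, then $y=0$. So the origin is the only zero. We use the game $\mathsf D(F)$, after raising the dimension if $S>6$.

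\textit{Step 2: If $F$ is not stable, then $w=1$.}

Since $F$ is homogeneous, rescaling gives maps $h=(h^1,h^2,h^3)$ of arbitrarily small norm with $F\ne h$ everywhere on $[-1,1]^5$. For $(u,y)\in C$ the map
\[
(t,q)\mapsto\big(h^1,\ \lambda(|u|-|t|)^++h^2\big)
\]
is a contraction of $[-1,1]^2$. Its fixed point is Lipschitz in $(u,y)$ with constant at most $2\lambda+\|h\|_L\le1$. Insert it into $P=(q^+,\lambda g(t,u)+h^3)$.

Both $\|P\|_\infty$ and $\Lip(P)$ are at most $\kappa/4+\|h\|_L$. On $\partial D\times[-1,1]$ the map $P$ tends uniformly to $(\lambda,\lambda\gamma(u))$ as $\|h\|_L\to0$. The last bypass condition holds because $F\neq h$. So $\gamma$ has a $(\kappa,\eta)$-bypass for every $\eta$, and Lemma~\ref{walls}(b) applies.

\textit{Step 3: If $w=1$, then the equilibrium is fragile.}

Let $H$ be an $\Omega$-filling, extended by $H(u)=\gamma(u/|u|)$ outside $D$. Choose $\eta\in(0,1)$ such that $\dist(H(D_\pm),K_\pm)>\eta$, and such that $\dist(H(u),\Phi(\R^2))>\eta$ for all $u\in D$ with $|u_1|\le\eta$. Choose a polynomial map $\tilde H$ with $|\tilde H-H|\le\eta$ on $2D$. For $0<\xi\le\eta\tau$ put
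\[
h=\big(\tau,\ \xi,\ \xi\tilde H(u/\tau)\big).
\]
A solution of $F=h$ with $|u|\le1$ satisfies $t=\tau$, $q=\lambda(|u|-\tau)^++\xi$ and
\[
\Phi(u_1/q,y/q)=Z+\frac\xi q(\tilde H-H)(u/\tau),\qquad Z=\frac{\lambda g(\tau,u)+\xi H(u/\tau)}q .
\]
The term added to $Z$ has norm at most $\eta$ for $|u|\le2\tau$. For $2\tau\le|u|\le1$ we have $q\ge\lambda\tau$, so the same holds once $\xi$ is small enough in terms of $\tau$.

Moreover, $Z=H(u')$ for some $u'\in D$. If $|u|\le\tau$, then $u'=u/\tau$. Otherwise $u'$ lies on a segment $[v_i,v_{i+1}]$ that contains $u/|u|$. There are three cases.
\begin{itemize}
\item If $\pm u_1\ge q$, then the value of $\Phi$ lies in $K_\pm$ and $u'\in D_\pm$.
\item If $|u_1|<q$ and $|u|\le\tau$, then $|u_1'|<\xi/\tau\le\eta$.
\item If $|u_1|<q$ and $|u|>\tau$, then $|u_1|<|u|$, so $Z=p=H(0,1)$.
\end{itemize}
Each case contradicts the choice of $\eta$, so there is no solution. The degree of $h$ is fixed, and its coefficients become arbitrarily small if first $\tau$ and then $\xi$ are taken small. Subtracting $h$ from the rates as in Lemma~\ref{games} proves fragility.

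\textit{Step 4: The degree has no computable bound.}

For a given game and a given $j$, being $j$-fragile is a first-order statement over the real numbers, since optimality is expressed by \eqref{bellman}. It is therefore decidable \citep{Ta}. With a computable bound on $j$, a single such test would decide whether $w=1$.
\end{proof}

We close with the limits of these results. Our examples are degenerate and have non-differentiable data, so they leave room for criteria that use smoothness or nondegeneracy. For two states and positive rates, an isolated strict equilibrium is L-essential exactly when the scalar drift of the population changes sign there, and this is decidable for piecewise quadratic rates. Thus three is the only number of states for which problem (a) of Theorem~\ref{second} is left open.

\begin{thebibliography}{99}
\bibitem[Anker(1984)]{An} D. Anker. On removing isolated zeroes of vector fields by perturbation. \emph{Nonlinear Analysis}, 8, 1984.
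\bibitem[Birbrair and Gabrielov(2019)]{BG} L. Birbrair and A. Gabrielov. Surface singularities in $\R^4$: first steps towards Lipschitz knot theory. arXiv:1912.02002, 2019.
\bibitem[Burde and Zieschang(2003)]{BZ} G. Burde and H. Zieschang. \emph{Knots}. De Gruyter, 2nd edition, 2003.
\bibitem[\v{C}adek et~al.(2014)]{CK} M. \v{C}adek, M. Kr\v{c}\'al, J. Matou\v{s}ek, L. Vok\v{r}\'inek and U. Wagner. Extendability of continuous maps is undecidable. \emph{Discrete \& Computational Geometry}, 51, 2014.
\bibitem[Coffman and Lebl(2017)]{CL} A. Coffman and J. Lebl. Removing isolated zeroes by homotopy. arXiv:1712.01787, 2017.
\bibitem[Franek and Kr\v{c}\'al(2015)]{FK} P. Franek and M. Kr\v{c}\'al. Robust satisfiability of systems of equations. \emph{Journal of the ACM}, 62, 2015.
\bibitem[Hauk and Hurkens(2002)]{HH} E. Hauk and S. Hurkens. On forward induction and evolutionary and strategic stability. \emph{Journal of Economic Theory}, 106, 2002.
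\bibitem[Huang et~al.(2006)]{HMC} M. Huang, R. P. Malham\'e and P. E. Caines. Large population stochastic dynamic games: closed-loop McKean--Vlasov systems and the Nash certainty equivalence principle. \emph{Communications in Information and Systems}, 6, 2006.
\bibitem[Kolokoltsov and Bensoussan(2016)]{KB} V. N. Kolokoltsov and A. Bensoussan. Mean-field-game model for botnet defense in cyber-security. \emph{Applied Mathematics \& Optimization}, 74, 2016.
\bibitem[Kolokoltsov and Malafeyev(2017)]{KM} V. N. Kolokoltsov and O. A. Malafeyev. Mean-field-game model of corruption. \emph{Dynamic Games and Applications}, 7, 2017.
\bibitem[Korda(2026)]{Ko} M. Korda. Lyapunov stability of polynomial vector fields is undecidable. arXiv:2609.22058, 2026.
\bibitem[Lasry and Lions(2007)]{LL} J.-M. Lasry and P.-L. Lions. Mean field games. \emph{Japanese Journal of Mathematics}, 2, 2007.
\bibitem[Lyndon and Schupp(1977)]{LS} R. C. Lyndon and P. E. Schupp. \emph{Combinatorial Group Theory}. Springer, 1977.
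\bibitem[Mihailova(1958)]{Mi} K. A. Mihailova. The occurrence problem for direct products of groups. \emph{Doklady Akademii Nauk SSSR}, 119, 1958.
\bibitem[Neumann(2020a)]{Na} B. A. Neumann. Stationary equilibria of mean field games with finite state and action space. \emph{Dynamic Games and Applications}, 10, 2020.
\bibitem[Neumann(2020b)]{Nb} B. A. Neumann. Essential stationary equilibria of mean field games with finite state and action space. arXiv:2010.09385, version of October 2020.
\bibitem[Pahl(2026)]{Pa} L. Pahl. Index and robustness of mixed equilibria: an algebraic approach. arXiv:2603.04298, 2026.
\bibitem[Rolfsen(1976)]{Ro} D. Rolfsen. \emph{Knots and Links}. Publish or Perish, 1976.
\bibitem[Rourke and Sanderson(1972)]{RS} C. P. Rourke and B. J. Sanderson. \emph{Introduction to Piecewise-Linear Topology}. Springer, 1972.
\bibitem[Simon and Titus(1975)]{ST} C. P. Simon and C. J. Titus. Removing index-zero singularities with $C^1$ perturbations. In \emph{Dynamical Systems, Warwick 1974}, Lecture Notes in Mathematics 468, 278--286. Springer, 1975.
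\bibitem[Tarski(1951)]{Ta} A. Tarski. \emph{A Decision Method for Elementary Algebra and Geometry}. University of California Press, 1951.
\bibitem[Wu and Jiang(1962)]{WJ} W.-T. Wu and J.-H. Jiang. Essential equilibrium points of $n$-person non-cooperative games. \emph{Scientia Sinica}, 11, 1962.
\end{thebibliography}

\end{document}
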